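# COVERAGE OF BOUNDED ORDER: HOW MANY VARIABLES MUST SHARE AN INSTANCE TO LEARN A NON-GAUSSIAN JOINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairs of variables determine a Gaussian joint. Outside that family, an observation design can hide dependence at every sample size. We determine how much it can hide. Let $n_t$ be the smallest number of instances in which any $t$ of the $D$ variables appear together. For log-concave joints of bounded condition number, we prove that the KL divergence between two joints is at most $t^{O(t)}/n_t$ times the divergence between the data sets they generate, plus $O(t^{-2})$ nats per variable. The inequality holds for every design, its constants do not depend on $D$, and no estimator improves the order of the remainder. Accuracy $\epsilon$ per variable therefore takes $\Theta(\epsilon^{-1/2})$ variables per instance, however large the dimension. Above a fixed noise floor, the condition number drops out, log-concavity can be weakened, and the remainder becomes $e^{-\Theta(t)}$ per variable. Then $\Theta(\log D)$ variables per instance are necessary and sufficient for small total error. Weakly dependent categorical joints obey an inequality of the same form. The proof compares KL divergence, in both directions, with a sum of squared cumulant differences whose terms a design simply counts.

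## 1 INTRODUCTION

A model trained on incomplete records is fitted to marginals and then used as a joint. Anonymous (2027) study this gap for Gaussians. They show that two designs with the same pairwise counts can differ without bound in sample cost, because a combination of variables with small variance is expensive to measure unless one instance contains all of it. Their identifiable designs still succeed eventually, since pairs determine a Gaussian.

Without Gaussianity, even eventual success can fail. Take $t+1$ uniform angles constrained to sum to zero modulo $2\pi$. Any $t$ of them are independent, so instances of size $t$ never reveal the constraint. Some regularity is needed, and the issue is whether standard regularity is enough.

> For a non-Gaussian joint, how many variables must share an instance, and do counts of that order guarantee learning whatever the rest of the design? (Q)

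A bounded number must, and their counts do. For two well-conditioned log-concave laws on $\mathbb R^D$ and any design, we prove

$$\mathrm{KL}(p\|q)\;\le\; t^{O(t)}\,\frac{\text{divergence between the observed data sets}}{n_t}\;+\;O\!\Big(\frac{D}{t^2}\Big).$$

The patterns may be deterministic or adversarial, and none needs more than $t$ variables. The laws need no interaction graph, no bound on interaction order and no parametric form.

The difficulty is to keep $D$ out of the constants. There are about $D^t$ statistics of order $t$, and laws that differ slightly per variable are nearly singular to each other. Entrywise bounds lose the first factor, and changes of measure lose exponentially. We instead follow the difference between the two laws' denoisers across noise levels and control all its derivatives in Euclidean norm.

**Contributions.** Theorem 1 proves the inequality and shows that $t^{-2}$ is the exact order of the remainder. Theorem 2 gives the exponential remainder above a noise floor, for a class that includes arbitrarily ill-conditioned and non-log-concave laws. Theorem 3 treats categorical variables. Corollary 4 gives finite-sample guarantees for a likelihood learner and a moment learner.

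## 2 Related Work

**Learning from masked data.** Guarantees for generative models trained on corrupted data are mainly identification statements (Bora et al., 2018; Daras et al., 2023). The sample bound of Bora et al. for independent masks is exponential in the dimension. Basteri et al. (2026) prove rates for the KL divergence of the observable marginals, the kind of quantity that our inequalities take as input. Population recovery estimates individual probabilities under independent erasures (Moitra & Saks, 2013). Cai & Shi (2026) ask when masked *conditionals* control the joint, with complete records available.

**Coverage and co-observation.** Covariance rates depend on the smallest pairwise count (Cai & Zhang, 2016). Anonymous (2027) show that pairwise counts fix the trace of the Gaussian information operator but not its spectrum. Their comparison of designs, and of moment and likelihood learners, is our starting point.

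**Laws determined by low-order statistics.** A finitely determined stationary process is approximately fixed by its short marginals together with its entropy (Ornstein, 1974). Moments control smoothed laws on the line (Wu & Yang, 2020). Dimension-free polynomial approximation under a single log-concave law is studied by Bizeul & Klartag (2025), and obtained at the Gaussian rate for strongly log-concave laws in arXiv:2612.44755. We compare two different laws, and need the comparison to be stable and to decompose over small sets of variables.

**Borrowed tools.** We use stochastic localization (Eldan, 2013) and its coordinate version (Chen & Eldan, 2022). Propagating cumulant bounds along localization is the method of Bizeul, Klartag & Lehec (2026); Lemma A.1 adapts it to a hypothesis without log-concavity. Lemma B.1 is a frequency inequality in the tradition of Agmon & Nirenberg (1967) and Poon (1996). Its closest predecessor is the monotone Rayleigh quotient of Klartag & Putterman (2021), which concerns a fixed function under one log-concave law.

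## 3 Approach: bounding the joint by what a design observes

### 3.1 Designs, coverage of order $t$ and observed divergence

A design is a list $S_1,\dots,S_n\subseteq[D]$. Instance $i$ reveals the coordinates in $S_i$ of an independent draw from $p$. Random masks that are independent of the data are handled by conditioning on them. For $1\le t\le D$, the *coverage of order $t$* is

$$n_t=\min_{|T|=t}\#\{i:T\subseteq S_i\}.$$

Upper bounds assume $n_t\ge1$. A design has *width $t$* if every $|S_i|\le t$.

Write $p_S$ for a marginal and $\mathrm B(p,q)=-\log\int\sqrt{dp\,dq}$ for the Bhattacharyya distance. The *observed divergence* is

$$\mathcal B(p,q)=\sum_{i=1}^n\mathrm B(p_{S_i},q_{S_i})\;\le\;\tfrac12\sum_{i=1}^n\mathrm{KL}(p_{S_i}\|q_{S_i}).$$

The last sum is the expected excess negative log-likelihood of $q$ on the observed data. Constants $C,c>0$ are absolute unless subscripted, and may change between occurrences.

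### 3.2 Order $t$ determines a log-concave joint up to $t^{-2}$ nats per variable

Let $\mathcal C_\kappa$ be the set of densities $e^{-V}$ on $\mathbb R^D$ with $V\in C^2$ and $I\preceq\nabla^2V\preceq\kappa I$. Put $\mathrm{FI}(p\|q)=\mathbb E_p|\nabla\log(p/q)|^2$.

**Theorem 1** (Coverage of order $t$ controls a log-concave joint)**.**

**(i)** For every design, all $p,q\in\mathcal C_\kappa$ and every integer $3\kappa\le t\le D$,

$$\mathrm{KL}(p\|q)\le(2t)^{Ct}\,\frac{\mathcal B(p,q)}{n_t}+\min\Big\{\frac{144(\kappa-1)^2D}{t^2},\ \frac{12\,\mathrm{FI}(p\|q)}{t}\Big\}.\tag{1}$$

**(ii)** Let $D\ge4t$. For every design of width $t$, with any number of instances, and every estimator $\hat q$, some $p\in\mathcal C_\kappa$ has

$$\mathbb E\,\mathrm{KL}(p\|\hat q)\ge c\min\{\kappa-1,1\}^2\,\frac{D}{t^2}.$$

For fixed $\kappa>1$, reaching $\epsilon$ nats per variable takes instances of size $\Theta(\epsilon^{-1/2})$. Reaching a fixed total error takes size $\Theta(\sqrt D)$.

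Proof idea: let $\mathrm{cum}_{\mathbf i}$ be the joint cumulant of the coordinates listed in $\mathbf i$, and define

$$K(p,q)=\sum_{k=1}^t\frac1{((k-1)!)^6}\sum_{\mathbf i\in[D]^k}\big(\mathrm{cum}_{\mathbf i}(p)-\mathrm{cum}_{\mathbf i}(q)\big)^2.\tag{2}$$

Each instance's divergence dominates the *sum* of all the terms that it contains, so $n_tK\le(2t)^{Ct}\mathcal B$. Conversely, if $K$ does not account for the difference between the denoisers, that difference must oscillate rapidly. Bounded curvature then limits its size. Proofs in Appendices A, B and D.

**Remark.** The second remainder in (1) bounds the spectrum of a non-Gaussian information operator. Consider a parametric family in $\mathcal C_\kappa$ in which the three divergences have their usual second-order expansions. Suppose that every directional score $s$ satisfies $\mathbb E|\nabla s|^2\le(t/48)\,\mathbb Es^2$. Expanding (1) shows that the design's Fisher information is at least $(2t)^{-Ct}n_t$ times that of one complete instance, in every direction.

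### 3.3 A noise floor removes the condition number and makes the remainder exponential

Let $\mathcal R$ be the set of laws $p$ with all exponential moments such that, for every $S$, $u\ge0$ and $y\in\mathbb R^S$, the law proportional to

$$e^{y\cdot x-u|x|^2/2}\,p_S(dx)$$

has covariance at most $I$. This is a uniform bound on posterior covariance when a masked record is denoised. The class contains:

- every 1-strongly log-concave law, by the Brascamp–Lieb inequality, and so every $\mathcal C_\kappa$;
- every Gaussian with covariance at most $I$, however ill-conditioned;
- every mixture of Gaussians $N(z,I/2)$ with centres in a ball of radius $2^{-1/2}$;
- after scaling, every Ising model with interaction matrix $0\preceq J\prec I$ (Eldan et al., 2022).

Write $p^\sigma=p*N(0,\sigma^2I)$.

**Theorem 2** (Above a noise floor, logarithmic order suffices)**.** Fix $0<\sigma\le1$.

**(i)** For every design, all $p,q\in\mathcal R$ and $1\le t\le D$,

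$$\mathrm{KL}(p^\sigma\|q^\sigma)\le(C_\sigma t)^{Ct}\,\frac{\mathcal B(p,q)}{n_t}+C_\sigma e^{-c_\sigma t}\min\{D,\mathrm{KL}(p\|q)\}.\tag{3}$$

**(ii)** Let $D\ge4t$. For every design of width $t$ and every estimator $\hat q$, some $p\in\mathcal C_2$ has $\mathbb E\,\mathrm{KL}(p^\sigma\|\hat q)\ge e^{-C_\sigma t}D$.

The floor cannot be dropped. The isolated direction of Anonymous (2027), spread over $t+1$ variables, gives Gaussians in $\mathcal R$ with arbitrarily large KL divergence and arbitrarily close marginals of order $t$.

Proof idea: a rapidly oscillating difference decays exponentially when noise is added. Proofs in Appendices A, B and D.

### 3.4 Weakly dependent categorical joints obey the same law

A *pinning* fixes the values of some variables. On a finite alphabet, let $\mathcal S_{\kappa,b}$ be the set of laws with two properties under every pinning. Each value of each free variable has conditional probability at least $b$, and the indicators $\mathbf 1\{X_i=a\}$ have conditional covariance at most $\kappa I$. The second property is a form of spectral independence (Anari et al., 2020).

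**Theorem 3** (Coverage of order $t$ controls a categorical joint)**.**

**(i)** For every design, all $p,q\in\mathcal S_{\kappa,b}$ and $1\le t\le D$,

$$\mathrm{KL}(p\|q)\le\frac{C_{t,\kappa,b}}{n_t}\sum_{i=1}^n\mathrm{KL}(p_{S_i}\|q_{S_i})+C_{\kappa,b}\,D\,t^{-c_{\kappa,b}}.$$

**(ii)** Let $D\ge4t$. For every design of width $t$ and every estimator $\hat q$, some binary $p\in\mathcal S_{1,1/4}$ has $\mathbb E\,\mathrm{KL}(p\|\hat q)\ge D/(32t)$.

Proof idea: revealing coordinates at random times replaces Gaussian noise, and finite differences replace derivatives. Proofs in Appendices C and D.

## 4 Consequences for learners

### 4.1 Both learners reach the optimal remainder under any design

The *likelihood learner* maximises the observed-data likelihood over a finite class $\mathcal Q$, such as a net of a parametric family. The *moment learner* estimates each cumulant in (2) from the instances that contain its variables. It then returns a law in $\mathcal C_\kappa$ whose cumulants are nearest to the estimates.

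**Corollary 4** (Risk is bounded by coverage)**.** Let $p\in\mathcal C_\kappa$ and $3\kappa\le t\le D$.

**(i)** For $\mathcal Q\subset\mathcal C_\kappa$, the likelihood learner satisfies

$$\mathbb E\,\mathrm{KL}(p\|\hat q)\le(2t)^{Ct}\,\frac{\log|\mathcal Q|+\frac n2\min_{q\in\mathcal Q}\mathrm{KL}(p\|q)}{n_t}+\frac{144(\kappa-1)^2D}{t^2}.$$

If $\mathrm{FI}(p\|q)\le\frac t{24}\mathrm{KL}(p\|q)$ throughout $\mathcal Q$, the last term can be deleted after doubling the first.

**(ii)** If $n_t\ge t$, the moment learner satisfies

$$\mathbb E\,\mathrm{KL}(p\|\hat q)\le\frac{C_tD^t}{n_t}+\frac{144(\kappa-1)^2D}{t^2}.$$

**(iii)** Both displayed bounds hold with $\mathcal R$ in place of $\mathcal C_\kappa$, for any $t\le D$ and the loss $\mathrm{KL}(p^\sigma\|\hat q^\sigma)$. The first term is multiplied by $C_\sigma^t$ and the remainder becomes $C_\sigma e^{-c_\sigma t}D$.

Proof in Appendix B. Part (ii) and Theorem 1(ii) identify the minimax risk over $\mathcal C_\kappa$ with unlimited instances of size $t$. It is $\Theta(D/t^2)$ for fixed $\kappa>1$ and $3\kappa\le t\le D/4$.

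For an example of part (i), split the variables into $2t$ equal groups and observe each choice of $t$ groups equally often. Every instance misses half of the variables, yet $n_t\ge4^{-t}n$. When $p\in\mathcal Q$, the estimation term is within a dimension-free factor of the usual complete-data rate $\log|\mathcal Q|/n$.

### 4.2 Scope

The inequalities restrict both the truth and the model, and the design must be independent of the data. The results are statistical: neither learner is claimed to run in polynomial time. The factor $(2t)^{Ct}$ is large and is not shown to be optimal. Theorem 1 is sharp in $t$ for each fixed $\kappa>1$, but its dependence on large $\kappa$ remains open. In Theorem 3, both bounds are polynomial in $t$ and their exponents differ.

## 5 CONCLUSION

Pairwise counts do not decide what a design can teach. Counts of a higher, dimension-independent order do guarantee learning for the non-Gaussian classes above, whatever the remaining arrangement of observations. The target accuracy sets that order. For $\epsilon$ nats per variable it is $\Theta(\epsilon^{-1/2})$ for well-conditioned log-concave joints, and $\Theta(\log(1/\epsilon))$ above a noise floor.

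# A Proofs for the cumulant comparison

This appendix proves $n_tK\le(2t)^{Ct}\mathcal B$ and prepares the reverse comparison. Throughout, $p,q\in\mathcal R$, and $|\cdot|$ is the Euclidean norm of all entries of a tensor.

## A.1 The observation process

Put

$$Z_p(u,y)=\int e^{y\cdot x-u|x|^2/2}\,p(dx),\qquad m_p=\nabla_y\log Z_p,\qquad C_p=\nabla_y m_p.$$

Then $m_p$ and $C_p$ are the mean and covariance of the tilted law, and $0\preceq C_p\preceq I$.

Let $Y_u=uX+W_u$, where $X\sim p$ and $W$ is an independent Brownian motion. The law of $Y_u$ has density $Z_p(u,\cdot)$ relative to $N(0,uI)$. By the innovations theorem, $dY_u=m_p(u,Y_u)\,du+d\widetilde W_u$ for a Brownian motion $\widetilde W$. Write

$$\mathcal G=\partial_u+\tfrac12\Delta+m_p\cdot\nabla,\qquad F=m_q-m_p.$$

Both partition functions solve $\partial_uZ+\frac12\Delta Z=0$. Differentiation gives

$$\mathcal Gm_p=0,\qquad\mathcal GF=-C_qF,\qquad\mathcal G\log(Z_p/Z_q)=\tfrac12|F|^2.\tag{4}$$

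Every tilted law is 1-subgaussian about its mean, because its log-Laplace transform has Hessian at most $I$. Hence each $\nabla^km_p$ with $k\ge1$ is bounded, by a constant that may for now depend on $D$. Also, $m_p$ grows at most linearly in $y$, locally uniformly in $u$. These facts justify the integrations by parts and the uses of Itô's formula below. In particular, for the tensor fields $\Phi$ that we use, evaluated at $(u,Y_u)$,

$$\frac d{du}\mathbb E|\Phi|^2=\mathbb E|\nabla\Phi|^2+2\,\mathbb E\langle\Phi,\mathcal G\Phi\rangle.\tag{5}$$

Let $g=\mathbb E|F|^2$ and $\mathcal E=\mathbb E|\nabla F|^2$. Let $H(u)$ be the KL divergence between the laws of $Y_u$ under $p$ and $q$, so that $H(\sigma^{-2})=\mathrm{KL}(p^\sigma\|q^\sigma)$. By (4) and (5),

$$H(u)=\tfrac12\int_0^ug,\qquad g'=\mathcal E-2\,\mathbb E\langle F,C_qF\rangle\ge-2g.\tag{6}$$

The first identity is the mismatched-estimation formula (Verdú, 2010). It remains valid when the first law merely has all exponential moments, because the integrand of the martingale term is still square integrable.

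## A.2 Dimension-free cumulant bounds

For $k\ge1$, let $\beta_k$ be the supremum of $|\nabla^k\langle m_p,z\rangle(u,y)|$ over $u\ge0$, $y$ and unit vectors $z$. It is finite, and $\beta_1\le1$. Applying the product rule to $m_p\cdot\nabla\Phi$ gives

$$|\mathcal G\nabla^k\Phi-\nabla^k\mathcal G\Phi|\le\sum_{l=1}^k\binom kl\beta_l\,|\nabla^{k+1-l}\Phi|.\tag{7}$$

To see this, fix in each term the uncontracted indices on $\Phi$, and take the remaining vector as $z$.

We also need, for $k\ge2$,

$$\sum_{l=2}^{k-1}\binom kl(l!)^3((k+1-l)!)^3\le2(k!)^3.\tag{8}$$

With $r_l=\binom{k+1}l/(k+1)\ge k/2$, the $l$-th term equals $(k!)^3(k+1-l)/r_l^2$. The numbers $k+1-l$ sum to at most $k^2/2$, which proves (8).

**Lemma A.1.** For every law in $\mathcal R$ and every $k\ge1$, $\beta_k\le(k!)^3$.

*Proof.* Let $k\ge2$ and assume the bound below $k$. Put $\bar\beta=\max\{\beta_k,(k!)^3\}$ and $\gamma=((k-1)!)^3\le\bar\beta/k^3$. For $\Phi=\langle m_p,z\rangle$ with $|z|=1$, we have $\mathcal G\Phi=0$. So (7) and (8) give

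$$|\mathcal G\nabla^k\Phi|\le(k+3)\bar\beta,\qquad|\mathcal G\nabla^{k-1}\Phi|\le(k+2)\gamma.$$

Start the diffusion at an arbitrary $(u_0,y_0)$, and let $\phi_j(v)=\mathbb E|\nabla^j\Phi|^2$ at time $u_0+v$. By (5),

$$\phi_k'\ge-2(k+3)\bar\beta^2,\qquad\phi_{k-1}'\ge\phi_k-2(k+2)\gamma^2,\qquad0\le\phi_{k-1}\le\gamma^2.$$

Consequently, for $h>0$,

$$h\phi_k(0)-(k+3)\bar\beta^2h^2\le\int_0^h\phi_k\le\gamma^2+2(k+2)\gamma^2h.$$

Take $h=1/(2k+6)$, and then the supremum over $u_0,y_0,z$:

$$\beta_k^2\le(4k+10)\gamma^2+\tfrac12\bar\beta^2\le\Big(\frac{4k+10}{k^6}+\frac12\Big)\bar\beta^2<\bar\beta^2.$$

Thus $\bar\beta=(k!)^3$. □

## A.3 A hierarchy of differential inequalities

Let $a_k=\mathbb E|\nabla^kF|^2/(k!)^6$ and $A_k=\sum_{j\le k}a_j$. Then $A_0=g$. Since $\nabla^kF(0,0)$ is the difference of the cumulant tensors of order $k+1$, we also have $A_{t-1}(0)=K(p,q)$.

By (4), (7) and Lemma A.1 for both laws,

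$$|\mathcal G\nabla^kF|\le\sum_{l=1}^k\binom kl(l!)^3|\nabla^{k+1-l}F|+\sum_{l=0}^k\binom kl((l+1)!)^3|\nabla^{k-l}F|.$$

For $j\le k$, the $L^2$ norm of $\nabla^jF$ is at most $(j!)^3\sqrt{A_k}$. By (8), the first sum has $L^2$ norm at most $(k+3)(k!)^3\sqrt{A_k}$. Each term of the second has $L^2$ norm at most $(k+1)^3(k!)^3\sqrt{A_k}$. Equation (5) therefore gives

$$|a_k'-(k+1)^6a_{k+1}|\le8(k+1)^4A_k.$$

Summing these inequalities, we obtain, with $M=9(t+1)^6$ and $L=2$,

$$A_{k+1}-MA_k\le A_k'\le MA_{k+1}\quad(0\le k\le t),\qquad A_0'\ge-LA_0.\tag{9}$$

The next lemma uses nothing else, and will be reused in Appendix C.

**Lemma A.2.** Let $0\le A_0\le\dots\le A_{t+1}$ be $C^1$ functions satisfying (9) on $[0,1]$, with $M\ge4t$ and $L\ge0$. Put $g=A_0$ and $K=A_{t-1}(0)$.

**(i)** $K\le2e^L(eM)^t\int_0^1g$.

**(ii)** If $ug'(u)\le\frac t2g(u)$ on $(0,1]$, then $g(1)\le2e\,(2e^{L+1}M^2)^tK$.

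*Proof.* For $k\le t$ we have $(e^{Mu}A_k)'\ge e^{Mu}A_{k+1}\ge0$. For $k<t$, integrate this over $[u,u+1/M]$ and use that $e^{Mu}A_{k+1}$ is nondecreasing. The result is $A_{k+1}(u)\le eMA_k(u+1/M)$. Iterating and using $g'\ge-Lg$ gives

$$A_k(u)\le(eM)^kg(u+k/M)\le e^L(eM)^tg(v)\tag{10}$$

whenever $k\le t$, $u\le1/M$ and $\frac12\le v\le1$. Taking $k=t-1$ and $u=0$, and averaging over $v$, proves (i).

For (ii), iterate $A_k(u)\le A_k(0)+M\int_0^uA_{k+1}$ and apply (10). For $u\le1/M$,

$$g(u)\le\sum_{k<t}\frac{(Mu)^k}{k!}A_k(0)+\frac{(Mu)^t}{t!}\sup_{[0,u]}A_t\le eK+e^L(eM^2u)^tg(1).$$

The hypothesis gives $g(u)\ge u^{t/2}g(1)$. At $\sqrt u=1/(2e^{L+1}M^2)$, the last term above is at most $\frac12u^{t/2}g(1)$. Rearranging proves (ii). □

## A.4 From the design to the cumulants

**Lemma A.3.** $H(1)\le51\,\mathrm B(p,q)$.

*Proof.* We use the coupling behind transportation inequalities for diffusions (Djellout et al., 2004). Assume $\mathrm B(p,q)<\infty$, and let $r\propto\sqrt{pq}$. This law has all exponential moments, and

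$$\mathrm{KL}(r\|p)+\mathrm{KL}(r\|q)=2\mathrm B(p,q).$$

Let $Y^r$ be its observation process. Put $\delta_p(u)=|m_r-m_p|(u,Y_u^r)$, and define $\delta_q$ likewise. By (6) and data processing, $\mathbb E\int_0^1\delta_p^2\le2\mathrm{KL}(r\|p)$, and similarly for $q$.

Solve $dY=m_p(u,Y)\,du+d\widetilde W$ from $Y_0=0$, using the innovation $\widetilde W$ of $Y^r$. The drift is 1-Lipschitz, so $Y$ has the law of the observation process of $p$. Gronwall's inequality gives $|Y_u-Y_u^r|\le e\int_0^1\delta_p$ for $u\le1$.

The map $F(u,\cdot)$ is 1-Lipschitz because $-I\preceq C_q-C_p\preceq I$. Hence

$$|F(u,Y_u)|\le e\int_0^1\delta_p+\delta_p(u)+\delta_q(u).$$

Squaring and integrating gives $H(1)\le3(e^2+1)\mathrm{KL}(r\|p)+3\,\mathrm{KL}(r\|q)\le51\,\mathrm B(p,q)$. □

The class $\mathcal R$ is closed under marginals. So Lemmas A.2(i) and A.3 give $K(p_S,q_S)\le(2t)^{Ct}\mathrm B(p_S,q_S)$ for every $S$.

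Now $K(p_S,q_S)$ consists of exactly those terms of (2) whose indices lie in $S$. Every term is nonnegative and involves at most $t$ variables, so it occurs in at least $n_t$ instances. Therefore

$$n_tK(p,q)\le\sum_iK(p_{S_i},q_{S_i})\le(2t)^{Ct}\,\mathcal B(p,q).\tag{11}$$

# B Proofs for the continuous upper bounds

This appendix proves (1) and (3) with $K=K(p,q)$ in place of $\mathcal B/n_t$. By (11), that implies Theorems 1(i) and 2(i). It then proves Corollary 4.

## B.1 The frequency of the difference

Assume $p\ne q$. Then $g(u)>0$ for $u>0$. Otherwise $Z_p/Z_q$ would be constant in $y$, and the Gaussian convolutions of $p$ and $q$ would agree. Define the *frequency* $N(u)=u\mathcal E(u)/g(u)$.

**Lemma B.1.** Suppose that the eigenvalues of $C_p(u,\cdot)$ and $C_q(u,\cdot)$ lie in $[\underline c(u),\bar c(u)]$, and put $\omega=\bar c-\underline c$. Then

$$\frac Nu-2\bar c\le(\log g)'\le\frac Nu-2\underline c,\qquad N'\ge-\bar cN-\frac{u\omega^2}4.\tag{12}$$

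*Proof.* The first claim follows from (6).

For the second, the negative log-density of $Y_u$ has Hessian $I/u-C_p$. Its associated operator $\mathsf L=-\Delta+(y/u-m_p)\cdot\nabla$ satisfies $\mathbb E\langle\mathsf L\Phi,\Psi\rangle=\mathbb E\langle\nabla\Phi,\nabla\Psi\rangle$. Put $Q=\mathbb E\sum_j\langle\nabla F_j,C_p\nabla F_j\rangle\le\bar c\,\mathcal E$. The integrated Bochner identity reads

$$\mathbb E|\mathsf LF|^2=\mathbb E|\nabla^2F|^2+\mathcal E/u-Q.$$

Let $\lambda=(\bar c+\underline c)/2$. By (4), $\mathcal GF=R-\lambda F$ with $|R|\le\omega|F|/2$. With $\zeta=\mathbb E\langle F,R\rangle$, we have $g'=\mathcal E+2\zeta-2\lambda g$.

Since $\mathcal G\nabla F_j=\nabla\mathcal GF_j-C_p\nabla F_j$, equation (5) gives

$$\begin{aligned}\mathcal E'&=\mathbb E|\nabla^2F|^2+2\,\mathbb E\langle\mathsf LF,R\rangle-2\lambda\mathcal E-2Q\\&=\mathbb E|\mathsf LF+R|^2-\mathbb E|R|^2-(2\lambda+1/u)\mathcal E-Q.\end{aligned}$$

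Cauchy–Schwarz against $F$ gives $\mathbb E|\mathsf LF+R|^2\ge(\mathcal E+\zeta)^2/g$. Therefore

$$\Big(\frac{\mathcal E}g\Big)'\ge\frac{(\mathcal E+\zeta)^2-\mathcal E(\mathcal E+2\zeta)}{g^2}-\frac{\omega^2}4-\Big(\frac1u+\bar c\Big)\frac{\mathcal E}g.$$

The first term equals $\zeta^2/g^2\ge0$. Substituting into $N'=\mathcal E/g+u(\mathcal E/g)'$ finishes the proof. □

On $\mathcal R$ we may take $\underline c=0$ and $\bar c=1$. Then $ug'\le Ng$ and $(e^uN)'\ge-ue^u/4$. If $N(1)\le t/12$, it follows that $N\le et/12+1/4\le t/2$ on $(0,1]$. Lemma A.2(ii) now gives

$$N(1)\le t/12\quad\Longrightarrow\quad g(1)\le(2t)^{Ct}K.\tag{13}$$

## B.2 Proof of Theorem 1(i)

The tilted potentials have Hessians between $(1+u)I$ and $(\kappa+u)I$. The Brascamp–Lieb and Cramér–Rao inequalities bound their covariances by the reciprocals. We may therefore take

$$\bar c=\frac1{1+u},\qquad\underline c=\frac1{\kappa+u},\qquad\omega=\frac{\kappa-1}{(1+u)(\kappa+u)}.$$

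Here $\int_0^\infty\omega=\log\kappa$. Since $\nabla F=C_q-C_p$, we also have $\mathcal E\le D\omega^2$.

Put $P=(1+u)N$ and $\Gamma=(1+u)^2g$. Then (12) gives

$$\frac P{u(1+u)}\le(\log\Gamma)'\le\frac P{u(1+u)}+2\omega,\qquad P'\ge-\frac{\kappa^2}{4(\kappa+u)^2}.\tag{14}$$

Thus $\Gamma$ is nondecreasing, and $P$ falls by at most $\kappa/4\le t/12$ over any interval. Monotonicity gives $\int_0^1g\le\Gamma(1)/2\le\int_1^\infty g$. By lower semicontinuity of KL and (6),

$$\mathrm{KL}(p\|q)\le\tfrac12\int_0^\infty g\le\int_1^\infty g.$$

Split the last integral at $u_*=\inf\{u\ge1:P(u)>t/6\}\in[1,\infty]$.

**Before $u_*$.** If $u_*>1$, then $N(1)\le t/12$. On $[1,u_*)$, equation (14) gives $\Gamma\le2^{t/6}\kappa^2\Gamma(1)$. Using (13) and $\kappa\le t$,

$$\int_1^{u_*}g\le(2t)^{Ct}K.$$

**After $u_*$.** Suppose $u_*<\infty$. On $[u_*,\infty)$ we have $P\ge t/12$, and (14) gives $\Gamma'\ge Pg\ge tg/12$. Hence

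$$\int_{u_*}^\infty g\le\frac{12}t\,\Gamma(\infty).$$

On the same interval,

$$\Gamma=\frac{u(1+u)^3\mathcal E}P\le\frac{12D}t\cdot\frac{u(1+u)(\kappa-1)^2}{(\kappa+u)^2}\le\frac{12(\kappa-1)^2D}t.$$

This gives the first remainder in (1).

For the second, we show that $\Gamma(\infty)=\mathrm{FI}(p\|q)$. Integration by parts shows that $y-um_p$ is the mean of $\nabla V_p$ under the tilted law. That mean lies within $\kappa\sqrt{D/u}$ of $\nabla V_p(m_p)$. The same holds for $q$, so

$$|uF-\nabla V_p(m_p)+\nabla V_q(m_q)|\le2\kappa\sqrt{D/u}.$$

Along the process, $\mathbb E|m_p-X|^2\le D/u$. Also $\mathbb E|m_q-m_p|^2=g\to0$, because $\Gamma$ is bounded. Thus $uF\to\nabla V_p(X)-\nabla V_q(X)$ in $L^2$, as required. □

## B.3 Proof of Theorem 2(i)

Let $U=\sigma^{-2}\ge1$. We claim that

$$H(U)\le(C_\sigma t)^{Ct}K+C_\sigma e^{-c_\sigma t}H(U+2).\tag{15}$$

For $t<6Ue^U$ this follows from $H(U)\le H(U+2)$ by enlarging $C_\sigma$. So assume $t\ge6Ue^U$, and put $\theta=e^{-U}/24$. Integrating $(e^uN)'\ge-ue^u/4$ gives

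$$N(v)\ge e^{u-v}N(u)-v/4\qquad(0<u\le v).$$

If $N(U)\le\theta t$, then $N\le e^U(\theta t+U/4)\le t/12$ on $(0,U]$. By (12) and (13),

$$g(U)\le U^{t/12}g(1)\le U^{t/12}(2t)^{Ct}K.$$

Otherwise $N\ge\theta t/e-(U+1)/4$ on $[U,U+1]$, and (12) gives

$$g(U)\le\exp\Big(\frac94-\frac{\theta t}{e(U+1)}\Big)\,g(U+1).$$

By (6), $H(U)\le\frac14e^{2U}g(U)$ and $g(U+1)\le2e^2H(U+2)$. This proves (15) in both cases.

It remains to bound $H(U+2)$. Data processing gives $H(u)\le\mathrm{KL}(p\|q)$. For independent $X\sim p$ and $X'\sim q$, convexity gives

$$H(u)\le\tfrac u2\,\mathbb E|X-X'|^2\le\tfrac u2(2D+K),$$

since $K$ includes the squared difference of the means. Hence $H(U+2)\le C_\sigma(\min\{D,\mathrm{KL}(p\|q)\}+K)$. Substitution into (15) completes the proof. □

## B.4 Proof of Corollary 4

**Likelihood learner.** We use the standard argument of Barron & Cover (1991). Let $\Lambda(q)$ be the observed-data log-likelihood ratio of $q$ to $p$. For each $q$ with finite $\mathcal B(p,q)$, independence gives

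$$\mathbb E\exp\{\tfrac12\Lambda(q)+\mathcal B(p,q)\}=1.$$

Any other $q$ has likelihood zero almost surely. Summing over $\mathcal Q$ and applying Jensen's inequality gives $\mathbb E[\frac12\Lambda(\hat q)+\mathcal B(p,\hat q)]\le\log|\mathcal Q|$. For every fixed $q\in\mathcal Q$, we have $\mathbb E\Lambda(\hat q)\ge\mathbb E\Lambda(q)\ge-n\,\mathrm{KL}(p\|q)$. Therefore

$$\mathbb E\,\mathcal B(p,\hat q)\le\log|\mathcal Q|+\tfrac n2\min_{q\in\mathcal Q}\mathrm{KL}(p\|q).$$

Insert this into (1) or (3). Under the extra hypothesis of part (i), the second remainder in (1) is at most half of the left side, which is finite, and can be absorbed.

**Moment learner.** Estimate each cumulant of order $k\le t$ by its unbiased $k$-statistic, using the instances that contain its variables. This is a U-statistic of degree $k$ with a polynomial kernel, translation invariant for $k\ge2$. The centred coordinates are 1-subgaussian, so its variance is at most $C_t/n_t$.

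Let $\eta$ be the total estimation error in the norm that defines (2). Then $\mathbb E\eta^2\le C_tD^t/n_t$. Choose $\hat q$ within $n_t^{-1/2}$ of the smallest possible distance to the estimates. The choice can be made in a countable subclass with dense cumulant vectors. The triangle inequality gives $\sqrt{K(p,\hat q)}\le2\eta+n_t^{-1/2}$. Now apply the bounds in terms of $K$ from Sections B.2 and B.3. □

# C Proof for categorical joints

This appendix proves Theorem 3(i). Here $C$ may depend on $\kappa$, $b$ and the order of the differences involved, but never on $D$. The alphabet has at most $1/b$ elements.

## C.1 Differences and the revealing process

A *letter* $v=(i,a)$ assigns value $a$ to variable $i$. A pinning $\pi$ is a set of letters on distinct variables. Write $\tau\perp\pi$ if $\tau$ and $\pi$ involve disjoint variables, and $\pi\tau$ for their union. For a vector-valued function $\Phi$ of pinnings, put

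$$\partial_\tau\Phi(\pi)=\sum_{\alpha\subseteq\tau}(-1)^{|\tau\setminus\alpha|}\Phi(\pi\alpha)\quad\text{if }\tau\perp\pi,$$

and zero otherwise. Let $\partial^k\Phi=(\partial_\tau\Phi)_{|\tau|=k}$. For a matrix-valued $T$ and $\tau\perp\pi$, the product rule is

$$\partial_\tau(T\Phi)(\pi)=\sum_{\alpha\subseteq\tau}\partial_{\tau\setminus\alpha}T(\pi\alpha)\,\partial_\alpha\Phi(\pi).\tag{16}$$

Let $\alpha,v\perp\pi$. If $v\perp\alpha$, then $\partial_\alpha\partial_v\Phi=\partial_{\alpha v}\Phi$. If $v$ shares its variable with $w\in\alpha$, then $\partial_\alpha\partial_v\Phi=-\partial_{(\alpha\setminus w)v}\Phi$. Thus

$$|\partial^j(\partial^1\Phi)|^2\le(j+1)|\partial^{j+1}\Phi|^2+(j/b)|\partial^j\Phi|^2.\tag{17}$$

Let $m_v(\pi)=p(X_i=a\mid\pi)$ for all letters, including those on pinned variables. Draw $X\sim p$ and reveal each variable at an independent exponential time of rate one. The resulting pinning $\pi_u$ has generator $\mathcal G\Phi=\sum_vm_v\partial_v\Phi$, and $\mathcal Gm=0$. Define

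$$a_k(u)=\mathbb E\sum_{|\tau|=k}p(\tau\mid\pi_u)\,|\partial_\tau\Phi(\pi_u)|^2,$$

so that $b^k\,\mathbb E|\partial^k\Phi|^2\le a_k\le\mathbb E|\partial^k\Phi|^2$.

Equivalently, $a_k$ is the expected sum of $|\partial_\tau\Phi|^2$ over the unrevealed $\tau$ of size $k$ that agree with $X$. Revealing a variable of $\tau$ removes its term. Revealing another letter $v$ adds $\partial_{\tau v}\Phi$ to $\partial_\tau\Phi$. Hence

$$a_k'=(k+1)a_{k+1}-ka_k+2\,\mathbb E\sum_{|\tau|=k}p(\tau\mid\pi_u)\langle\partial_\tau\Phi,J_\tau\rangle,\tag{18}$$

where $J_\tau(\pi)=\sum_{v\perp\pi\tau}m_v(\pi\tau)\,\partial_{\tau v}\Phi(\pi)$ for $\tau\perp\pi$, and $J_\tau=0$ otherwise.

Let $\beta_k$ be the maximum of $1$ and all values of $|\partial^l\langle m,z\rangle|$ with $1\le l\le k$ and $|z|=1$. Apply (16) to $\mathcal G\Phi=\sum_vm_v\partial_v\Phi$. The term $\alpha=\tau$ equals $J_\tau-k\,\partial_\tau\Phi$. The terms with $|\alpha|=j<k$ have Euclidean norm, over $\tau$, at most $C\beta_{k-j}|\partial^j(\partial^1\Phi)|$. With (17), this gives

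$$\Big(\sum_{|\tau|=k}|J_\tau|^2\Big)^{1/2}\le|\partial^k\mathcal G\Phi|+C\sum_{l=1}^k\beta_{k+1-l}|\partial^l\Phi|.\tag{19}$$

## C.2 The hierarchy

**Each $\beta_k$ is at most $C$.** For a letter $v$ on a free variable, $m_v\partial_vm_w$ is the conditional covariance of the indicators of $v$ and $w$. Thus $\beta_1\le\max\{1,\kappa/b\}$.

Suppose $k\ge2$ and $\beta_{k-1}\le C$. Take $\Phi=\langle m,z\rangle$ with $|z|=1$, and start the process at any pinning. By (18) and (19),

$$a_k'\ge-C\beta_k^2,\qquad a_{k-1}'\ge ka_k-C,\qquad0\le a_{k-1}\le C.$$

Integrating as in Lemma A.1 gives $a_k(0)\le C/h+Ch\beta_k^2$ for $0<h\le1$. Maximising over the pinning and $z$,

$$\beta_k^2\le\beta_{k-1}^2+b^{-k}(C/h+Ch\beta_k^2).$$

A sufficiently small $h$ proves the claim. It also holds for the conditional probabilities $m^q$ of $q$.

**The difference $F=m^q-m$ satisfies (9).** For $v=(i,a)$, put $\tilde m_v=m^q_v+\mathbf 1\{i\text{ is pinned}\}\ge b$. Symmetry of covariance gives $\tilde m_v\partial_vm^q_w=m^q_w\partial_wm^q_v$. Since $\sum_vm^q_v\partial_vm^q=0$,

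$$(\mathcal GF)_w=-\sum_vF_v\,\partial_vm^q_w=-m^q_w\sum_v(\partial_wm^q_v)\,\frac{F_v}{\tilde m_v}.\tag{20}$$

Call a matrix field $T$ *tame* if $|\partial^k(Tz)|\le C|z|$ at every pinning, for each $k\ge0$ and every constant vector $z$. By (16), a tame field satisfies $|\partial^k(T\Phi)|\le C\sum_{l\le k}|\partial^l\Phi|$.

All three factors in (20) are tame:

- The matrix $(\partial_wm^q_v)_{w,v}$ is tame by (17) and the bounds on $\beta_k$.
- A diagonal field is tame when each entry has bounded $|\partial^k\cdot|$ for every $k$. This holds for $m^q_w$ and for $\tilde m_v$.
- For $1/\tilde m_v$, apply (16) to $\tilde m_v\cdot(1/\tilde m_v)=1$. The highest-order difference has coefficient $\tilde m_v(\pi\tau)\ge b$, so induction on $|\tau|$ gives the required bounds.

Therefore $|\partial^k\mathcal GF|\le C\sum_{l\le k}|\partial^lF|$. From now on take $\Phi=F$, start from the empty pinning, and put $A_k=\sum_{j\le k}a_j$. Equations (18) and (19) give

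$$|a_k'-(k+1)a_{k+1}|\le CA_k.\tag{21}$$

So (9) holds with $M$ depending on $(t,\kappa,b)$ and $L$ depending on $(\kappa,b)$.

## C.3 Completing the proof

Let $H(u)$ be the KL divergence between the laws of $\pi_u$ under $p$ and $q$. By the chain rule, $H'$ is the expected sum of the conditional KL divergences of the free variables. Pinsker's inequality, the $\chi^2$ bound and the lower bound $b$ give

$$\tfrac12a_0\le H'\le a_0/b,\qquad H'\le De^{-u}\log(1/b).\tag{22}$$

The quantity

$$K=A_{t-1}(0)=\sum_{|\tau|<t}\sum_wp(\tau)\,|\partial_\tau F_w(\varnothing)|^2$$

is a sum of nonnegative terms, each determined by the marginals of $p$ and $q$ on at most $t$ variables. The class is closed under marginals. Lemma A.2(i), (22) and the counting in (11) therefore give

$$n_tK\le C_{t,\kappa,b}\sum_i\mathrm{KL}(p_{S_i}\|q_{S_i}).\tag{23}$$

Assume $p\ne q$, so that $a_0>0$ for $u>0$. Put $\rho=1-e^{-u}$ and $N=\rho a_1/a_0$. Given $X$, the vector $F(\pi_u)$ is a function of independent Bernoulli$(\rho)$ bits. Let $w_j$ be its expected squared Fourier weight at degree $j$. Then $\rho^ka_k=\sum_j\binom jkw_j$, and Cauchy–Schwarz gives

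$$\rho a_1^2\le a_0(2\rho a_2+a_1).$$

Differentiate $N$, and use this inequality together with (21) for $k=0,1$. For some $L\ge1$ depending only on $(\kappa,b)$,

$$N'\ge-L(N+1),\qquad|(\log a_0)'-N/\rho|\le L.\tag{24}$$

Since $\mathrm{KL}(p\|q)\le D\log(1/b)$, we may assume that $t$ is large enough for $U=(\log t)/(4L)\ge1$ and $2t^{3/4}+L\le t/2$.

If $N(U)+1\le\sqrt t$, then (24) gives $N\le t^{3/4}$ on $(0,U]$. As $\rho\ge u/2$ on $(0,1]$, Lemma A.2(ii) applies. Integrating (24) from $1$ to $U$ then gives $a_0(U)\le C_{t,\kappa,b}K$.

Otherwise $a_0(U)\le a_1(U)/N(U)\le CD/\sqrt t$, because each of the at most $D/b$ components of $F$ has bounded $|\partial^1F_w|$.

In both cases $\int_0^Ua_0\le e^{LU}a_0(U)=t^{1/4}a_0(U)$. Using the two upper bounds of (22), before and after $U$,

$$\mathrm{KL}(p\|q)\le C_{t,\kappa,b}K+CDt^{-1/4}+D\,t^{-1/(4L)}\log(1/b).$$

Together with (23), this proves Theorem 3(i). □

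# D Proofs for the lower bounds

This appendix proves part (ii) of each theorem by hiding independent signs in blocks of variables.

## D.1 Hidden signs

Let $\nu$ be a product law on $\ell\le D$ variables with identical factors. Let $|f|<1$, and suppose that $\mathbb E_\nu[f\mid x_T]=0$ whenever $|T|\le t$. Form $\lfloor D/\ell\rfloor$ blocks. For a sign vector $\xi$, let $p_\xi$ give block $j$ the law $(1+\xi_jf)\nu$, independently across blocks. Leftover variables are independent with the one-variable law of $\nu$.

The average $\bar p$ over uniform signs is a product law, and every $p_\xi$ has the same marginals of order $t$ as $\bar p$. Under a design of width $t$, the data and $\hat q$ are therefore independent of $\xi$. For each value of $\hat q$,

$$\mathbb E_\xi\mathrm{KL}(p_\xi\|\hat q)=\mathbb E_\xi\mathrm{KL}(p_\xi\|\bar p)+\mathrm{KL}(\bar p\|\hat q)\ge\frac D{4\ell}\,\mathbb E_\nu f^2.\tag{25}$$

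Here we used $(1+f)\log(1+f)+(1-f)\log(1-f)\ge f^2$ and $\lfloor D/\ell\rfloor\ge D/(2\ell)$.

## D.2 Proof of Theorem 1(ii)

Let $\ell$ be the power of two in $[2t,4t)$, and let $\nu=N(0,I_\ell)$. Take the orthogonal rows $h_1,\dots,h_\ell\in\{\pm1\}^\ell$ of a Hadamard matrix, and put

$$f_0(x)=\frac1\ell\sum_{k=1}^\ell\sin(4h_k\cdot x).$$

Orthogonality gives $|f_0|\le1$, $|\nabla f_0|\le4$, $\|\nabla^2f_0\|_{\rm op}\le16$ and $\mathbb E_\nu f_0^2=(1-e^{-32\ell})/(2\ell)$.

Let $f_1$ be the sum of the Hoeffding components of $f_0$ on at most $t$ variables. With $\eta=e^{-8}$, the corresponding part of $e^{4\mathrm ih\cdot x}$, for $h\in\{\pm1\}^\ell$, is

$$\sum_{|T|\le t}\eta^{\ell-|T|}\prod_{j\in T}(e^{4\mathrm ih_jx_j}-\eta).$$

This trigonometric polynomial has frequencies of length at most $4\sqrt\ell$. Since $t\le\ell/2$, its coefficients have total modulus at most $2^\ell\eta^{\ell/2}2^{\ell/2}\le19^{-\ell}$.

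It follows that $f_0-f_1$, its gradient and the operator norm of its Hessian are bounded by $2$, $5$ and $17$. Also $\mathbb E_\nu(f_0-f_1)^2\ge1/(4\ell)$. Its conditional expectation given any $t$ variables vanishes.

Take $f=\delta(f_0-f_1)$ with $\delta=\min\{\kappa-1,1\}/100$. Then $\|\nabla^2\log(1\pm f)\|_{\rm op}\le18\delta$, and $(1+18\delta)/(1-18\delta)\le\kappa$. Multiplying all variables by $\sqrt{1-18\delta}$ places every $p_\xi$ in $\mathcal C_\kappa$. The bound (25) is at least $\delta^2D/(256t^2)$. □

## D.3 Proofs of Theorems 2(ii) and 3(ii)

For Theorem 2(ii), take $\ell=t+1$, $\nu=N(0,I_\ell)$ and

$$f(x)=\frac1{100\ell}\prod_{j=1}^\ell\sin x_j.$$

The derivative bounds of Section D.2 hold with $\delta=1/100$, so the same rescaling places the laws in $\mathcal C_2$. Adding noise preserves the form of the construction and replaces $f$ by its conditional expectation given the noisy block. By independence, that function has mean square $\theta_\sigma^\ell/(100\ell)^2$, where $\theta_\sigma>0$ is the corresponding mean square for a single sine. Applying (25) to the smoothed laws gives $e^{-C_\sigma t}D$.

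For Theorem 3(ii), take $\ell=t+1$, let $\nu$ be uniform on $\{\pm1\}^\ell$, and put $f=\frac12\prod_jx_j$. Under any pinning, each value of a free variable has probability at least $1/4$. Two free variables are correlated only when they are the last two in their block, and then the correlation is $\pm\frac12$. The indicator covariance therefore has norm at most $3/4$, so $p_\xi\in\mathcal S_{1,1/4}$. Equation (25) gives $D/(16\ell)\ge D/(32t)$. □
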